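# HOW MANY HEAVY-TAILED FORECASTS CAN BE COMBINED?

Claude

*Autonomous unpublished manuscript*

We study the cost of recursively combining $K$ forecasts over $T$ periods when the data have bounded unconditional moments of order $q$ and are otherwise arbitrary. Under square loss with $q>2$, the expected average loss of the best fixed convex combination can be matched if and only if $K=o(T^{q/2-1})$ when the weights use only the past. The threshold rises to $K=o(T^{q/2+1})$ when they may also use the current forecasts. We find the minimax regret for absolute and square loss, allowing time varying reference weights. The bounds match up to constants, except for logarithms at two critical values of $q$, and except for square loss with $q>2+2\sqrt2$ and few forecasts.

## 1. INTRODUCTION

Sancetta (2010) shows that an exponentiated gradient algorithm tracks the best convex combination of $K$ forecasts under tail conditions alone, with no restriction on dependence. Against fixed weights, his error grows polylogarithmically in $K$ when the tails are of exponential type, but polynomially when only moments are assumed (his Sections 3.2 and 3.4). We ask how much of this deterioration any method must suffer.

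There are three contributions: (1) lower bounds, valid for every combination rule, that grow polynomially in $K$ however many moments are assumed; (2) upper bounds that match them under absolute and square loss, with the exceptions listed in the abstract; (3) a separation between weights computed from the past, as Sancetta requires, and weights that may react to the forecasts being combined. Under square loss, the second kind can handle $T^2$ times as many forecasts, for every $q>2$.

For bounded data the price of many forecasts is logarithmic (Tsybakov, 2003; Gerchinovitz and Yu, 2014). The closest work on heavy tails reaches the same conclusion. Moulin, Esposito, and van der Hoeven (2025) obtain regret $(T\ln K)^{1/2}$ from two moments. Shibukawa and Ito (2026) show that the minimax rate is $T^{1/q}(\ln K)^{1-1/q}$ for $1<q\le2$. In both papers a power of $K$ is a defect of particular algorithms or bounds, and is then removed. However, they bound moments *conditionally* on the past and compete with a single expert. In Sancetta's setting we show that the power cannot be removed. For independent samples, Mendelson (2017) obtains optimal aggregation rates under an equivalence of norms on the span of the forecasts, which is not assumed here.

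It is known that using the current regressors can help in linear prediction (Vovk, 2001; Azoury and Warmuth, 2001), and that nonlinear predictors are needed when the regressors are unrestricted (Mourtada, Vaškevičius, and Zhivotovskiy, 2022). To our knowledge, neither the size of this gain under a moment condition nor the exponents of $K$ found here were known.

The proofs borrow several tools. The lower bounds use Assouad's method (Tsybakov, 2009, Ch. 2). The upper bounds use minimax duality and sequential symmetrization (Abernethy et al., 2009; Rakhlin, Sridharan, and Tewari, 2015), and chaining with a negative offset (Rakhlin and Sridharan, 2014). Lemma A.2 is a nonanticipating, time varying analogue of the entropy bounds for convex hulls in Carl, Kyrezi, and Pajor (1999). It rests on Maurey's random approximation, used for online regression by Gerchinovitz and Yu (2014), and on a decomposition of weight paths into intervals like that of Luo and Schapire (2015).

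Section 2 gives the setting and the results. Section 3 compares them with earlier bounds and states their limits. The Appendix contains the proofs.

## 2. FORECAST COMBINATION UNDER MOMENT CONDITIONS

For $t=1,\dots,T$, let $Y_t\in\mathbb R$ be the target and $X_t\in\mathbb R^K$ the individual forecasts, with $K\ge3$. Weights $w$ lie in the unit simplex $\mathcal S^K$.

**Condition 1.** $\mathrm E|Y_t|^q\le1$ and $\mathrm E|X_{tk}|^q\le1$ for all $t$ and $k$.

**Condition 2.** The loss is $l_t(w)=|Y_t-\langle w,X_t\rangle|^r$, where $r\in\{1,2\}$ and $r<q<\infty$.

Both conditions are in force throughout. The constant one in Condition 1 is a normalization. Given $V\in[1,T]$, put $\tau:=T/V$ and let the reference weights range over
$$\mathcal U:=\Big\{u\in(\mathcal S^K)^T:\ 1+\sum_{t<T}|u_{t+1}-u_t|_1\le V\Big\}.$$
Thus $V=1$ gives time invariant weights. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $q$.

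### 2.1. Two Classes of Combination Rules

A *lagged* rule chooses $w_t\in\mathcal S^K$ as a measurable function of $(Y_s,X_s)_{s<t}$. A *current* rule may also use $X_t$. Sancetta's Algorithm 1 is lagged, whereas a trimmed mean is current. For either class, the minimax regret is
$$R:=\inf_{\text{rules}}\ \sup_{\text{laws}}\ \mathrm E\Big[\sum_{t=1}^Tl_t(w_t)-\min_{u\in\mathcal U}\sum_{t=1}^Tl_t(u_t)\Big],$$
where the supremum is over all joint laws satisfying Condition 1. We write $R_L$ and $R_C$ to distinguish the classes. Clearly $R_C\le R_L$.

### 2.2. Motivation via Two Constructions

Condition 1 allows a few forecasts to be very large, provided that their identity is random. This creates two obstacles, which we describe informally for $q\ge2$.

First, $s$ of the forecasts can have size $(K/s)^{1/q}$ at every date. Arrange them as the columns of a Hadamard matrix and their negatives. Once their size exceeds $s^{1/2}$, their convex combinations reproduce any pattern of $s$ signs. Every rule must then learn about $K^{2/(q+2)}$ free parameters.

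Second, one forecast can be useful on ordinary dates but produce outliers of size $B$ on an unpredictable fraction $1/D$ of dates. If $B^r=D$, it is still worth holding. Condition 1 permits this when $B^q/D\le K$, that is, when $D\le K^{r/(q-r)}$. A lagged rule cannot avoid the outliers, so a fixed share of its loss depends on only $T/D$ observations.

### 2.3. Theoretical Limits on Performance

Define $\nu:=\min\{q,1+q/2\}$ and the effective numbers of forecasts
$$d_C:=K^{1/\nu},\qquad d_L:=\max\{K^{1/\nu},K^{r/(q-r)}\}.$$
Let $d$ be the one that corresponds to the class considered, and put
$$\rho:=\min\Big\{1,\frac{Vd}{T}\Big\},\qquad \kappa:=\min\Big\{1-\frac rq,\ \beta\Big\},\qquad \beta:=\begin{cases}1/2,&r=1,\\[2pt] \dfrac{q+2}{2q+2},&r=2.\end{cases}$$
The two terms in $\kappa$ cross at $q=2$ when $r=1$, and at $q_*:=2+2\sqrt2$ when $r=2$.

**THEOREM 1.** *For both classes of rules, $R\gtrsim T\rho^{1-r/q}$. Moreover,*
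$$R\gtrsim T\rho^{\kappa},$$
*provided that $K\ge\tau^{1/2}$ in the case $r=2$, $q>q_*$. These bounds persist if every reference weight is required to be at least $1/(4K)$.*

The next result shows that the two obstacles account for the whole difficulty.

**THEOREM 2.** *For both classes of rules,*
$$R\lesssim T\rho^{\kappa},$$
*with an extra factor $\ln(2/\rho)$ if $r=2$ and $q=q_*$, and an extra factor $\ln K$ for lagged rules if $r=1$ and $q=4$.*

Together the theorems answer the question in the title.

**COROLLARY 1.** *Fix $q$, let $K$ and $V$ vary with $T$, and exclude the case of lagged rules with $r=1$, $q=4$. Then $R=o(T)$ if and only if $Vd=o(T)$. In particular, for square loss, $V=1$, and every $q>2$,*
$$R_L=o(T)\iff K=o(T^{q/2-1}),\qquad R_C=o(T)\iff K=o(T^{q/2+1}).$$

With four moments and square loss, a lagged rule can therefore handle $o(T)$ forecasts and a current rule $o(T^3)$. We also record the rates against fixed weights.

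**COROLLARY 2.** *Let $V=1$ and $d\le T$. Up to constants depending only on $q$, the minimax regret is as follows.*

| Loss | Range | $R_L$ | $R_C$ |
|---|---|---|---|
| absolute | $1<q\le2$ | $(TK)^{1/q}$ | $T^{1/q}K^{(q-1)/q^2}$ |
| absolute | $2\le q<4$ | $T^{1/2}K^{1/(2q-2)}$ | $T^{1/2}K^{1/(q+2)}$ |
| absolute | $q>4$ | $T^{1/2}K^{1/(q+2)}$ | $T^{1/2}K^{1/(q+2)}$ |
| square | $2<q<q_*$ | $(TK)^{2/q}$ | $T^{2/q}K^{\frac{2(q-2)}{q(q+2)}}$ |
| square | $q>q_*$, $K\ge T^{1/2}$ | $T^{\frac q{2q+2}}K^{\frac{q+2}{(q+1)(q-2)}}$ | $T^{\frac q{2q+2}}K^{\frac1{q+1}}$ |

Under absolute loss, seeing the current forecasts lowers the power of $K$ exactly when $q<4$. Under square loss it raises the admissible number of forecasts for every $q$.

## 3. DISCUSSION

### 3.1. Remarks on Condition 1

The proof of Theorem 2 uses the condition on the forecasts only through $K^{-1}\sum_k\mathrm E|X_{tk}|^q\le1$. Under this averaged condition, the latent variables in the proof of Theorem 1 can be fixed at a least favorable value. The same rates then hold for independent observations, identically distributed if $V=1$, and nonrandom reference weights.

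For lagged rules, unconditional moments are costly even when the benchmark is one fixed and perfect forecast. The logarithmic bounds of Moulin et al. (2025) and Shibukawa and Ito (2026) therefore depend on their conditional assumption.

**Example 1**

Let $Y_t=0$, and let forecast $g$ always equal zero. A decoy, drawn uniformly from the other forecasts, equals $B$ with probability $1/(2T)$ independently at each date, and zero otherwise. All remaining forecasts equal one. Take $B^r=\min\{T,(TK)^{r/q}\}$. For each fixed $g$ all $q$th moments are at most 2, so Condition 1 holds after rescaling.

Now average over $g$. Before the first outlier, the two zero forecasts are equally likely to be the decoy. A lagged rule that gives them total weight $\omega$ has conditional expected loss at least
$$(1-\omega)^r+(\omega B/2)^r/(2T)\gtrsim B^r/T.$$
At each date there has been no outlier with probability at least $1/2$. Hence, for some fixed $g$, the expected regret is $\gtrsim\min\{T,(TK)^{r/q}\}$.

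### 3.2. Tightness of the Bounds in Sancetta (2010)

Take absolute loss, $q\ge2$, and fixed reference weights of at least $\gamma/K$, for a constant $\gamma\le1/4$. With a tuned learning rate, Sancetta's Theorem 2 gives an error of order
$$T^{1/2}K^{1/q}(\ln K)^{1/2}.$$
For $q=2$ this is his Corollary 5. When $K\le T$, Theorem 1 shows that no lagged rule can remove more than the logarithm, although a current rule can replace $K^{1/2}$ by $K^{1/4}$.

For $q>2$, the best lagged exponent is $\max\{1/(2q-2),1/(q+2)\}$, which is strictly below $1/q$. Changes in the reference weights cost a factor $V^{1/2}$ in Theorem 2, compared with roughly $(KV)^{1/2}$ in his bound.

The smaller exponent relies on a moment condition for the target, which his theorem does not need under absolute loss. With no condition on the target, $1/q$ cannot be lowered. Indeed, design C of Lemma A.1 with $\pi=s=V=1$ and $B=K^{1/q}$ keeps the moments of the forecasts bounded and forces regret $\gtrsim T^{1/2}K^{1/q}$.

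For square loss, his Section 3.2 asks for more than eight moments. Corollary 1 needs only $q>2$ and gives the exact admissible growth of $K$.

### 3.3. Further Remarks

Theorem 2 serves to show that the lower bounds are sharp. Its rules come from a minimax theorem and depend on $T$, $V$, and $q$. We do not give an efficient algorithm, and we do not know whether the two logarithms are necessary. For square loss with $q>q_*$ and $K<\tau^{1/2}$, we prove only $T\rho^{1-2/q}\lesssim R\lesssim T\rho^\beta$.

## APPENDIX: Proofs

### A.1. Proofs of Theorems and Corollaries

Theorem 1 rests on Lemma A.1 and Theorem 2 on Lemma A.3. Both lemmas are in Section A.2.

**Proof of Theorem 1.** Let $n=\lceil T/\lfloor V\rfloor\rceil$, so that $\tau\le n\le3\tau$. Put $D=\min\{n,K^{1/\nu}\}$ for design C and $D=\min\{n,K^{r/(q-r)}\}$ for design L, and let $x=D/n$. We apply Lemma A.1 with the following values, taking for $s$ the largest power of two not exceeding $\min\{s_0,(K-1)/2\}$.

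| Row | Design | $r$ | $\pi$ | $B$ | $s_0$ | Order of $\pi(B\Delta)^r$ |
|---|---|---|---|---|---|---|
| 1 | C | 1, 2 | $x$ | $x^{-1/q}$ | $D$ | $x^{1-r/q}$ |
| 2 | L | 1, 2 | $1/n$ | $(nx^{1-r/q})^{1/r}$ | $1$ | $x^{1-r/q}$ |
| 3 | C | 1 | $1$ | $1$ | $D$ | $x^{1/2}$ |
| 4 | L | 1 | $1/D$ | $D$ | $1$ | $x^{1/2}$ |
| 5 | C | 2 | $1$ | $1$ | $nx^\beta$ | $x^\beta$ |
| 6 | L | 2 | $1/D$ | $D^{1/2}$ | $x^{\beta-1}$ | $x^\beta$ |

In every row $1\le s_0\le\pi n$. In the C rows $\pi B^q=1$. In the L rows $\pi B^r\le1$ and $\pi B^q=D^{(q-r)/r}\le K$.

The condition $\pi b^qs^\nu\le K$ follows in rows 1–4 from $b\le B$, using $D^\nu\le K$ in the C rows. In row 5, $\Delta^qs^\nu\le s_0^{q+1}n^{-q/2}=D^\nu\le K$. In row 6, $\Delta^qs^\nu\le s_0^{q+1}x^{q/2}=1$.

The last column uses $s\asymp s_0$, which holds when $s_0\lesssim K$. This is automatic in rows 1–4. In rows 5 and 6 we have $s_0\le(Kn^{q/2})^{1/(q+1)}$ and $s_0\le n^{1/2}$, respectively, so $K\ge\tau^{1/2}$ suffices. These two rows are needed only when $q>q_*$. Because $R_L\ge R_C$, both designs apply to lagged rules, which gives the maximum in $d_L$. ■

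The next proof needs some notation. Let $(\mathcal H_t)$ be a filtration. Let $\sigma_t$ be a uniform sign that is independent of $\mathcal H_t$ and $\mathcal H_{t+1}$-measurable. Call a sequence *predictable* if its $t$th term is $\mathcal H_t$-measurable. Let $(y_t,x_t)\in\mathbb R\times\mathbb R^K$ be predictable, with $\mathrm E\sum_{t,k}|x_{tk}|^q\le TK$. For random functions $G_t$, define
$$z_t(u):=y_t-\langle u_t,x_t\rangle,\qquad \mathcal M[G]:=\mathrm E\Big[\sup_{u\in\mathcal U}\sum_tG_t(z_t(u))\Big]_+. \tag{A.1}$$
The functional $\mathcal M$ is monotone and countably subadditive.

We also use an elementary bound. If $q\ge2$ and $\varphi$ is $L$-Lipschitz and vanishes on $[-B,B]$, then for $0<\alpha\le1$,
$$|\varphi(z+\alpha\delta)-\varphi(z)|^2\lesssim\alpha^2L^2\big(B^2I_{\{|z|>B/2\}}+B^{2-q}|\delta|^q\big). \tag{A.2}$$
Indeed, if $|\delta|>B/2$, then $\delta^2\lesssim B^{2-q}|\delta|^q$. Otherwise the left side is at most $\alpha^2L^2B^2$ and vanishes unless $|z|>B/2$.

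**Proof of Theorem 2.** Equal weights have expected loss at most $2^r$ per date. We may therefore assume $\rho=d/\tau\le1$.

*Step 1: Reduction to a known law.* First restrict all data to the grid $\eta\mathbb Z$, with $0<\eta\le1$. There are countably many histories, so the rules form a compact, convex, metrizable product of simplices. The expected regret is convex in the rule, and continuous by dominated convergence. It is affine in the law, and the admissible laws form a convex set. Under these conditions the minimum over rules and the supremum over laws can be interchanged (Fan, 1953, Thm. 2).

For general data, run the resulting rule on observations rounded toward zero. Rounding preserves Condition 1 and changes each loss by $O(\eta(1+|Y_t|+\max_k|X_{tk}|))$, uniformly in the weights. Let $\eta\to0$.

It thus suffices to fix a law with countable support and bound the regret $R'$ of the rule that minimizes $\mathrm E[l_t(w)\mid\mathcal G_t]$. Here $\mathcal G_t$ is the information available to the rule at date $t$.

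*Step 2: Symmetrization.* Generate the data as follows. Given $\mathcal G_t$, draw two independent copies $Z_t^+,Z_t^-$ of $Z_t=(Y_t,X_t)$ from its conditional law. For current rules $X_t$ is drawn first, so $X_t^+=X_t^-$. Then draw $\sigma_t$, observe $Z_t=Z_t^{-\sigma_t}$, and set $Z_t'=Z_t^{\sigma_t}$. Let $\mathcal H_t$ contain everything drawn before $\sigma_t$.

Given the whole observed sequence, $Z_t'$ has the conditional law of $Z_t$ given $\mathcal G_t$. By Jensen's inequality, replacing terms $\mathrm E[F_t(Z_t,u_t)\mid\mathcal G_t]$ by $F_t(Z_t',u_t)$ can only increase an expected supremum of sums, for $\mathcal G_t$-measurable functions $F_t$. Also,
$$F_t(Z_t',u_t)-F_t(Z_t,u_t)=\sigma_t[F_t(Z_t^+,u_t)-F_t(Z_t^-,u_t)].$$
Both $x_t=X_t^+$ and $x_t=X_t^-$ fit the setting of (A.1). Since $-\sigma_t$ is also a uniform sign, the same argument bounds the contribution of each copy.

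*Step 3: Absolute loss.* Let $a_t=\min_w\mathrm E[l_t(w)\mid\mathcal G_t]$, so that $\mathrm Ea_t\le2$. For $0\le\epsilon\le1$,
$$(1+\epsilon)(a_t-l_t(u_t))\le2\epsilon a_t+(1-\epsilon)\mathrm E[l_t(u_t)\mid\mathcal G_t]-(1+\epsilon)l_t(u_t).$$
With $z_t^\pm=Y_t^\pm-\langle u_t,X_t^\pm\rangle$, Step 2 gives
$$(1+\epsilon)R'\le4\epsilon T+\mathrm E\sup_u\sum_t\big[(\sigma_t-\epsilon)|z_t^+|+(-\sigma_t-\epsilon)|z_t^-|\big]. \tag{A.3}$$

(a) *Current rules.* Take $\epsilon=0$, $y_t=0$, and $\varphi_t(z)=|Y_t^++z|-|Y_t^-+z|$. This function is 2-Lipschitz and bounded by $|Y_t^+-Y_t^-|$. Apply Lemma A.3 with
$$p=\min\{2,q\},\quad\psi_t=1+|Y_t^+-Y_t^-|^p,\quad c=1,\quad\mu=d,\quad\lambda=\rho^{1/p}.$$
Since $\mathrm E\psi_t\lesssim1$, we get $R'\lesssim T(\rho/\lambda+\lambda^{p-1})\lesssim T\rho^\kappa$.

(b) *Lagged rules, $q\le2$.* Here and in (c), $(y_t,x_t)=Z_t^\pm$, so $\mathrm E\sum_t\sup_u|z_t(u)|^q\lesssim TK$. Take $\epsilon=0$ and apply Lemma A.3 with $\varphi=|z|$, $p=q$, $\psi=|z|^q$, $c=\mu=1$, and $\lambda=(\tau K)^{-1/q}$. Then $R'\lesssim TK^{1/q}\tau^{1/q-1}=T\rho^\kappa$.

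(c) *Lagged rules, $q>2$.* Take $\epsilon=\rho^{1/2}$. By (A.3), we need $\mathcal M[(\sigma-\epsilon)|z|]\lesssim\epsilon T$. Let $B_1$ be the least power of two with $B_1\ge d$, and write
$$|z|=\min\{|z|,1\}+\sum_{B=1,2,4,\dots,B_1/2}\varphi_B(z)+(|z|-B_1)_+,\qquad\varphi_B(z)=\min\{(|z|-B)_+,B\}.$$
We apply Lemma A.3 with $p=2$ to each piece.

For the first piece take $\psi=c=1$, $\mu=d$, and $\lambda=\epsilon$. Its contribution is $\lesssim\epsilon T$, because $K\le d^\nu$.

For the last piece, (A.2) allows $\psi=B_1^{2-q}|z|^q$ and $c=B_1^{2-q}$. Take $\mu=1$ and $\lambda=\epsilon/B_1$. Including the term $\lambda\psi$, the contribution is
$$\lesssim T\big(B_1/(\tau\epsilon)+\epsilon KB_1^{1-q}\big)\lesssim\epsilon T,$$
because $B_1\le2d$ and $K\le d^{q-1}$.

For $\varphi_B$, (A.2) allows $\psi=B^2I_{\{|z|>B/2\}}$ and $c=B^{2-q}$. Take $\lambda=\epsilon/(4B)$. The terms $\lambda\psi$ sum over $B$ to at most $\epsilon|z|$, so the offset in (A.3) absorbs them. With $\mu=vd/B$ and $v\ge B/d$, the contribution is $\lesssim\epsilon T(v+h_Bv^{-\nu})$, where
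$$h_B=Kd^{-\nu}B^{2-q/2}=\begin{cases}(B/d)^{(4-q)/2},&q\le4,\\ B^{-(q-4)/2},&q\ge4.\end{cases}$$
Choose $v=\max\{B/d,h_B^{1/(\nu+1)}\}$. The sum over $B$ is $\lesssim\epsilon T$ if $q\ne4$, and $\lesssim\epsilon T\ln K$ if $q=4$.

*Step 4: Square loss.* Put $y_t=\langle w_t,X_t\rangle$, $\xi_t=Y_t-y_t$, and $z_t=y_t-\langle u_t,X_t\rangle$. Comparison with equal weights gives $\mathrm E\xi_t^2\le4$. Moreover,
$$\mathrm E|\xi_t|^q\lesssim\Gamma,\qquad\Gamma:=K\text{ for lagged rules},\quad\Gamma:=1\text{ for current rules}.$$
The lagged case follows from $|y_t|\le\max_k|X_{tk}|$. In the current case, $y_t$ is at least as close to $\mathrm E[Y_t\mid\mathcal G_t]$ as the equally weighted forecast is.

We have $l_t(w_t)-l_t(u_t)=-2\xi_tz_t-z_t^2$. Optimality of $w_t$ gives $\mathrm E[\xi_tz_t\mid\mathcal G_t]\ge0$. Add twice this conditional expectation and use Step 2, together with $-z_t^2=\frac12\sum_\pm(\pm\sigma_t-1)(z_t^\pm)^2$. This yields
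$$R'\le\mathrm E\sup_u\sum_t\Big\{\sum_\pm\big[\pm2\sigma_t\xi_t^\pm z_t^\pm-\tfrac14(z_t^\pm)^2\big]+\tfrac12\sum_\pm(\pm\sigma_t-\tfrac12)(z_t^\pm)^2\Big\}. \tag{A.4}$$
Set $B_0=\Gamma^{1/(q-2)}$ and $B_1=B_0\rho^{-1/q}$. For both classes, $B_0^2\le d$ and $KB_0^4=d^\nu$. In particular $B_1^2/\tau\le\rho^{1-2/q}$. Below, $B$ ranges over $B_1/2,B_1/4,\dots$, and Lemma A.3 is used with $p=2$.

(a) *The second sum in (A.4).* For current rules $z_t^+=z_t^-$, so this sum is nonpositive. For lagged rules $B_1^q=\tau K$. Write
$$z^2=(z^2-B_1^2)_++\sum_B\varphi_B(z),\qquad\varphi_B(z)=\min\{(z^2-B^2)_+,3B^2\}.$$
The first term is at most $B_1^{2-q}|z|^q$ and contributes $\lesssim TKB_1^{2-q}=TB_1^2/\tau$.

The function $\varphi_B$ is $4B$-Lipschitz, so (A.2) allows $\psi=B^4I_{\{|z|>B/2\}}$ and $c=B^{4-q}$. With $\lambda=1/(16B^2)$, the terms $\lambda\psi$ sum to at most $z^2/2$ and are absorbed by the offset. The contribution of $\varphi_B$ is
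$$\lesssim(TB^2/\tau)\big(\mu+(B_1/B)^q\mu^{-\nu}\big).$$
Take $\mu=(B_1/B)^{2q/(q+4)}$. Since $2q/(q+4)<2$, the total is $\lesssim TB_1^2/\tau\le T\rho^{1-2/q}$.

(b) *The first sum in (A.4).* We bound $\mathcal M[2\sigma\xi z-z^2/4]$ by splitting the dates according to the predictable quantity $|\xi_t|$. Each summand is at most $4\xi_t^2$. Hence dates with $\xi_t=0$ or $|\xi_t|>B_1$ contribute $\lesssim T\Gamma B_1^{2-q}=T\rho^{1-2/q}$.

Let $\chi_t=I_{\{B<|\xi_t|\le2B\}}$. Then $\mathrm E\chi_t\lesssim\pi_B:=\min\{B^{-2},\Gamma B^{-q}\}$. For any $a>0$ we have $\delta^2\le a^2+a^{2-q}|\delta|^q$. Lemma A.3 therefore applies with
$$\varphi_t=2\xi_tz\chi_t,\qquad\psi_t=B^2(z^2+a^2)\chi_t,\qquad c=B^2a^{2-q},\qquad\lambda=1/(4B^2),$$
and gives
$$\mathcal M[(2\sigma\xi z-z^2/4)\chi]\lesssim T\big(B^2\mu/\tau+a^2\pi_B+Ka^{2-q}\mu^{-\nu}\big).$$
Choose $a^q=K\mu^{-\nu}/\pi_B$ and $\mu=\max\{1,(\tau B^{-2}\pi_B^{1-2/q}K^{2/q})^{1-\beta}\}$. The bound becomes $T(B^2/\tau+U_B)$ up to a constant, where
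$$U_B=\Big(\frac{B^2}\tau\Big)^\beta\pi_B^{\frac{q-2}{2q+2}}K^{\frac1{q+1}}=\rho^\beta\times\begin{cases}(B/B_0)^{4/(q+1)},&B\le B_0,\\ (B/B_0)^{q(\beta-1+2/q)},&B\ge B_0.\end{cases}$$
Thus $U_{B_0}=\rho^\beta$ and $U_{B_1}=\rho^{1-2/q}$. If $q\ne q_*$, the last exponent is nonzero, and summing geometric series gives $\sum_B(B^2/\tau+U_B)\lesssim\rho^\kappa$. If $q=q_*$, there are $O(\ln(2/\rho))$ equal terms between $B_0$ and $B_1$. ■

**Proof of Corollaries 1 and 2.** Outside the excluded case, the theorems give
$$\rho^{1-r/q}\lesssim R/T\lesssim\rho^\kappa\ln(2/\rho)$$
for all $K\ge3$. Hence $R/T\to0$ if and only if $\rho\to0$. Corollary 2 follows by substituting $\rho=d/T$. ■

### A.2. Technical Lemmas

The first lemma contains both constructions of Section 2.2.

**LEMMA A.1.** *Let $n=\lceil T/\lfloor V\rfloor\rceil$, $0<\pi\le1$, and $B>0$. Let $s\ge1$ be a power of two with $2s+1\le K$ and $s\le\pi n$. Put*
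$$\Delta=\tfrac12\big(s/(\pi n)\big)^{1/2},\qquad b=B\Delta^{r-1},$$
*and suppose $\pi b^qs^\nu\le K$.*

*(C) If $\pi B^q\le1$, then $R_C\gtrsim T\pi(B\Delta)^r$.*

*(L) If $\pi B^r\le1$ and $\pi B^q\le K$, then $R_L\gtrsim T\pi(B\Delta)^r$.*

*Both bounds hold with reference weights of at least $1/(4K)$.*

**Proof.** *The data.* Let $H$ be $2bs^{1/2}$ times an $s\times s$ Hadamard matrix (a sign matrix with orthogonal columns) if $q\ge2$. Let it be $2bs$ times the identity if $q<2$. In both cases, for every $j$ and every $\theta\in\{\pm1\}^s$,
$$s^{-1}\sum_i|H_{ij}|^q=(2b)^qs^{\nu-1},\qquad|bH^{-1}\theta|_1\le\tfrac12. \tag{A.5}$$
For the Hadamard matrix, the second bound follows from $|bH^{-1}\theta|_2=1/(2s^{1/2})$.

Split time into at most $\lfloor V\rfloor$ blocks of length at most $n$. Draw an independent uniform $\theta$ for each block. Each date is independently *active* with probability $\pi/2$, and otherwise *quiet*. On an active date, draw a uniform state $i\in\{1,\dots,s\}$ and a sign $\zeta$ with mean $\Delta\theta_i$.

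There are $2s$ forecasts equal to $\pm H_{ij}$, $j\le s$, on active dates and to zero on quiet dates. One further forecast is the *anchor*, and the rest are always zero. The pair (target, anchor) is:

| Design | Active date | Quiet date |
|---|---|---|
| C | $(B\zeta/2,\ 0)$ | $(0,\ 0)$ |
| L | $(0,\ -B\zeta)$ | $(1/2,\ 1)$ |

Finally, relabel the forecasts by a single uniform permutation. Then $\mathrm E|Y_t|^q\le1$, and by (A.5),
$$\mathrm E|X_{tk}|^q\le K^{-1}\big(1+\pi B^q+\pi(2b)^qs^\nu\big)\lesssim1.$$
Dividing all data by a constant enforces Condition 1 and changes the regret by a constant factor.

*The loss of any rule.* Reveal the permutation and all past activity indicators, states, and signs. In design C, also reveal the current activity indicator and state. Let $m_i$ be the posterior mean of $\theta_i$, and let $N_i$ count the earlier occurrences of state $i$ in the block.

The two possible laws of $\zeta$ have relative entropy $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. Given $N_i$, the mean of $|m_i|$ is the total variation distance between their $N_i$-fold products. Pinsker's and Jensen's inequalities give
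$$\mathrm E|m_i|\le(2\Delta^2\mathrm EN_i)^{1/2}\le\tfrac12.$$
Put $\bar m=s^{-1}\sum_i|m_i|$.

If a sign $\zeta$ has mean $m$ and $a\ge0$, then $\min_h\mathrm E|a\zeta-h|^r=a^r(1-|m|^r)$. The minimum is attained at $h=a\,\mathrm{sign}(m)|m|^{r-1}$. For $0\le y\le1$, define
$$F(y)=\min_\omega\big[(1-\pi/2)|\tfrac12-\omega|^r+(\pi/2)(\omega B)^ry\big].$$
In design L, $\omega\in[0,1]$ is the weight on the anchor, which a lagged rule must choose without knowing whether the date is active. In design C, fix $\omega=1/2$. Since $|m_i|^r\le|m_i|$, the expected loss of any rule at any date is at least $\mathrm EF(1-\Delta^r\bar m)$.

In design L, $\pi B^r/2\le1-\pi/2$. The minimizer is therefore $\omega(y)=1/2$ if $r=1$, and
$$\omega(y)=\frac{2-\pi}{2(2-\pi+\pi B^2y)}\in[\tfrac14,\tfrac12]\quad\text{if }r=2.$$
In both designs, $F'(y)=(\pi/2)(\omega(y)B)^r\ge\pi B^r/32$.

*The reference weights.* Let $\omega=\omega(1-\Delta^r)$ and $v=\omega bH^{-1}\theta$, so $|v|_1\le1/4$ by (A.5). Give weight $\omega$ to the anchor, and give the positive and negative parts of $v_j$ to the $j$th pair of forecasts. Spread the remaining mass, at least $1/4$, evenly over the $K-1$ forecasts other than the anchor. These sum to zero, so the prediction is unaffected.

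Every weight is at least $1/(4K)$. The weights move by less than one in $\ell_1$ between blocks, so the path lies in $\mathcal U$. In state $i$ the pairs contribute $\omega B\Delta^{r-1}\theta_i$, so the expected loss is $F(1-\Delta^r)$. The regret per date is at least
$$\mathrm EF(1-\Delta^r\bar m)-F(1-\Delta^r)\ge\pi(B\Delta)^r/64.\qquad■$$

The next lemma approximates every reference path by a small family of predictors that do not look ahead.

**LEMMA A.2.** *For $A>0$ and $\mu\ge1$, there is a finite set $\mathcal N(A,\mu)$ of sequences $f=(f_t)$ of Borel functions $f_t(x_1,\dots,x_t)$ with $\ln|\mathcal N(A,\mu)|\lesssim V\mu$ and the following property. Whenever $\sum_{t,k}|x_{tk}|^q\le A$ and $u\in\mathcal U$, some $f\in\mathcal N(A,\mu)$ satisfies*
$$\sum_t|f_t-\langle u_t,x_t\rangle|^q\lesssim A\mu^{-\nu}.$$

**Proof.** By scaling, take $A=1$.

*Cells.* Put $c_{tk}=\sum_{t'\le t}|x_{t'k}|^q$ and $J_{tk}=(c_{t-1,k},c_{tk}]$. A *cell* of level $i\ge1$ is a pair $(k,Q)$ with $Q=(h2^{-i},(h+1)2^{-i}]$ and integer $h\ge1$. It *opens* at the first $t$ with $c_{tk}>h2^{-i}$. Because $h=0$ is excluded, at most $\sum_k2^ic_{Tk}\le2^i$ cells of level $i$ open.

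Number them $j=1,2,\dots$ in order of opening, breaking ties lexicographically. If cell $(i,j)$ is $(k,Q)$, write $k(i,j)=k$ and
$$a_t^{ij}=|Q\cap J_{tk}|/|J_{tk}|,\qquad x_t^{ij}=a_t^{ij}x_{tk}.$$
Both are set to zero if $x_{tk}=0$ or if the $j$th cell has not yet opened. For each $i$ and $j\le2^i$, $x_t^{ij}$ is then a Borel function of $x_1,\dots,x_t$.

*Representation.* For $v\in(0,1)$, split each set $\{t:u_{tk}>v\}$ into maximal runs of consecutive dates. The total number of runs, integrated over $v$, equals
$$\sum_k\Big[u_{1k}+\sum_{t<T}(u_{t+1,k}-u_{tk})_+\Big]\le V.$$
The sets $J_{tk}$ over one run form an interval in $(0,1]$. Up to a null set, this interval is the disjoint union of the maximal cells it contains.

At most three of these cells have any given level. Indeed, the dyadic parent of a maximal cell either starts at zero or has an endpoint of the interval in its interior. Each of these at most three parents supplies at most one cell.

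Let $\theta_{ij}$ be the measure of the set of $v$ for which cell $(i,j)$ is used. When $x_{tk}\ne0$, the sum of $\theta_{ij}a_t^{ij}$ over the cells of forecast $k$ equals $u_{tk}$. Consequently,
$$\langle u_t,x_t\rangle=\sum_{i,j}\theta_{ij}x_t^{ij},\qquad\sum_j\theta_{ij}\le3V,\qquad\sum_j\theta_{ij}a_t^{ij}\le1. \tag{A.6}$$
Put $D_{it}=\sum_j\theta_{ij}a_t^{ij}|x_{t,k(i,j)}|^q$. Since each cell of level $i$ has length $2^{-i}$, we have $\sum_tD_{it}\le3V2^{-i}$.

*Rounding one level.* For any $\delta>0$, we claim there are nonnegative multiples $\hat\theta_{ij}$ of $\delta$, all zero if $\delta>1$, with
$$\sum_j\hat\theta_{ij}\le9V,\qquad\sum_t\Big|\sum_j(\hat\theta_{ij}-\theta_{ij})x_t^{ij}\Big|^q\lesssim\delta^{\nu-1}V2^{-i}. \tag{A.7}$$
If $\delta>1$, this holds because $|\sum_j\theta_{ij}x_t^{ij}|^q\le D_{it}$, by Jensen's inequality and the last part of (A.6).

If $\delta\le1$, round each $\theta_{ij}$ independently and without bias to an adjacent multiple of $\delta$. Then $\mathrm E|\hat\theta_{ij}-\theta_{ij}|^p\le2\delta^{p-1}\theta_{ij}$ for all $p\ge1$.

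For independent centered variables $e_j$, we have $\mathrm E|\sum e_j|^q\le2\sum\mathrm E|e_j|^q$ when $1\le q\le2$ (von Bahr and Esseen, 1965). When $q>2$, we have $\mathrm E|\sum e_j|^q\lesssim\sum\mathrm E|e_j|^q+(\sum\mathrm Ee_j^2)^{q/2}$ (Rosenthal, 1970).

Take $e_j=(\hat\theta_{ij}-\theta_{ij})x_t^{ij}$. Then $\sum\mathrm E|e_j|^q\le2\delta^{q-1}D_{it}$. For $q>2$, Jensen's inequality and (A.6) also give $(\sum\mathrm Ee_j^2)^{q/2}\le(2\delta)^{q/2}D_{it}$. In both cases $\mathrm E|\sum e_j|^q\lesssim\delta^{\nu-1}D_{it}$. By Markov's inequality, each requirement in (A.7) fails with probability at most $1/3$, which proves the claim.

*Combining levels.* Put $m=V\mu$ and $g_i=2^i/m$, and define $\delta_i$ by
$$\delta_i^{\nu-1}=\mu^{1-\nu}\min\{g_i^{1/2},g_i^{3/2}\}.$$
Only finitely many $\delta_i$ are at most one. Let $\mathcal N$ consist of all sequences $f_t=\sum_{i:\delta_i\le1}\sum_{j\le2^i}\hat\theta_{ij}x_t^{ij}$ whose coefficients at level $i$ are nonnegative multiples of $\delta_i$ with sum at most $9V$.

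By (A.7), the $\ell_q$ error at level $i$ is $\lesssim\mu^{-\nu/q}\min\{g_i,1/g_i\}^{1/(2q)}$. These errors sum to $O(\mu^{-\nu/q})$, as required.

Level $i$ offers $\binom{N+M}{M}$ choices, where $N=2^i$ and $M=\lfloor9V/\delta_i\rfloor$. The logarithm of this number is bounded by both $N\ln(e(1+M/N))$ and $M\ln(e(1+N/M))$, and both bounds increase with $M$. It is therefore
$$\lesssim mg_i(1+\ln(1/g_i))\ \text{ if }g_i<1,\qquad\lesssim mg_i^{-1/(2\nu-2)}(1+\ln g_i)\ \text{ if }g_i\ge1.$$
Summing over $i$ gives $\ln|\mathcal N|\lesssim m$. ■

The last lemma turns pointwise inequalities into bounds on $\mathcal M$.

**LEMMA A.3.** *In the setting of (A.1), let $p=\min\{2,q\}$ and $c\ge0$. Let $\varphi_t$ and $\psi_t\ge0$ be predictable random functions such that, for all real $z,\delta$ and $0<\alpha\le1$,*
$$|\varphi_t(z)|^p\lesssim\psi_t(z),\qquad|\varphi_t(z+\alpha\delta)-\varphi_t(z)|^p\lesssim\alpha^p\big(\psi_t(z)+c|\delta|^q\big).$$
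*Then, for all $\lambda>0$ and $\mu\ge1$,*
$$\mathcal M[\sigma\varphi-\lambda^{p-1}\psi]\lesssim T\Big(\frac{\mu}{\tau\lambda}+\lambda^{p-1}cK\mu^{-\nu}\Big).$$

**Proof.** Let $N$ be the least nonnegative integer with $\sum_{t,k}|x_{tk}|^q\le2^NTK$. Then $\mathrm EN\le\mathrm E2^N\le3$.

Fix a realization and $u\in\mathcal U$, and write $z_t=z_t(u)$. For each $i\ge0$, Lemma A.2 supplies $f^i\in\mathcal N(2^NTK,2^i\mu)$ such that
$$z_t^i:=y_t-f_t^i=z_t+\alpha_i\delta_t^i,\qquad\alpha_i=2^{-i\nu/q},\qquad\sum_t|\delta_t^i|^q\lesssim2^NTK\mu^{-\nu}.$$
Put $g_t^0=\varphi_t(z_t^0)$ and $g_t^i=\varphi_t(z_t^i)-\varphi_t(z_t^{i-1})$ for $i\ge1$. The assumptions give $\sum_ig_t^i=\varphi_t(z_t)$ and
$$\sum_t|g_t^i|^p\lesssim\alpha_i^pQ,\qquad Q:=\sum_t\psi_t(z_t)+c2^NTK\mu^{-\nu}. \tag{A.8}$$

Set $\lambda_i=c_0\lambda2^{i/p}/\alpha_i$, where $c_0>0$ is a small constant. For each fixed pair of integers $n,i\ge0$, list all sequences $\lambda_ig^i$ that can be formed in this way from the sets $\mathcal N(2^nTK,\cdot)$. They are predictable, and there are at most $\exp(C2^iV\mu)$ of them. Give each listed sequence $h$ the cost $\ell(h)=C'(n+2^iV\mu)$, with $C'$ large enough that $\sum_he^{-\ell(h)}\le1$.

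Since $\ln\cosh x\le|x|^p$, successive conditioning shows that
$$W:=\ln\Big(1+\sum_h\exp\Big\{\sum_t(\sigma_th_t-|h_t|^p)-\ell(h)\Big\}\Big)$$
satisfies $\mathrm EW\le1$. On every realization, all listed sequences obey $\sum_t\sigma_th_t\le\sum_t|h_t|^p+\ell(h)+W$. Applying this with $n=N$ gives
$$\sum_t\sigma_t\varphi_t(z_t)\le\sum_{i\ge0}\Big[\lambda_i^{p-1}\sum_t|g_t^i|^p+\frac{C'(N+2^iV\mu)+W}{\lambda_i}\Big].$$

Both $\lambda_i^{p-1}\alpha_i^p$ and $2^i/\lambda_i$ are proportional to $2^{i(1-1/p-\nu/q)}$. This is summable because $1-1/p\le1/2<\nu/q$. By (A.8), for $c_0$ small enough the right side is at most
$$\lambda^{p-1}Q+C''(V\mu+N+W)/\lambda.$$
Subtract $\lambda^{p-1}\sum_t\psi_t(z_t)$. What remains is nonnegative and does not depend on $u$. Taking expectations and using $V\mu=T\mu/\tau\ge1$ completes the proof. ■
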